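# Self-Interactions in Higher-Order Neural Networks: Maximal Capacity without Extraneous States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random memories can be made the *only* stable states of a fully interconnected network of $n$ polynomial threshold elements of degree $d$. For every fixed $d\ge2$ there is a sharp threshold at $n^{d+1}/(2\,d!)$ memories, or half a memory per interaction weight. This exceeds the classical capacity of zero-diagonal networks by a factor of order $n$. Below the threshold, a polynomial time algorithm produces a network, with no hidden units, whose stable states are precisely the memories. Above it, every network that stabilizes the memories has at least $2^n/n^{O(1)}$ stable states, some of them at bounded distance from a memory. The upper bound also holds for linear interactions, where $n^{2-o(1)}$ memories can be stored with a superpolynomially small fraction of all states stable.

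## 1. INTRODUCTION

A higher-order neuron of degree $d$ outputs the sign of a polynomial of degree $d$ in its binary inputs. A recurrent network of $n$ such neurons moves on the vertices of the $n$-cube, and following Hopfield (1982) one regards its fixed points as the data it holds. Each neuron has $N\sim n^d/d!$ weights. Our question is this: how large a set of randomly chosen vertices can be exactly the set of fixed points of some network?

For *zero-diagonal* networks, in which no neuron reads its own state, the order of the storage capacity is well understood. With linear interactions at most about $2n$ random memories can be made stable (Cover, 1965; Gardner, 1988). Venkatesh and Baldi (1991) extended the bound to $2N$ in degree $d$, and gave a spectral algorithm which stores about $N$ memories subject to a linear independence conjecture. For fixed degree, independence was established up to lower-order terms by Abbe, Shpilka, and Wigderson (2015), and in full by Luh (2026). These results express the familiar principle that a network holds a bounded number of bits per weight.

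Once self-interactions are admitted, stability alone is no test of storage, since the identity map fixes everything. Venkatesh and Baldi (1991, Section 5) therefore stipulate that extraneous stable states be kept in check. They suggest doing so by limiting the diagonal terms, and state that the capacity then keeps its zero-diagonal order. Later evidence has pointed the same way. The outer-product rule with its diagonal retained stabilizes very many memories (Folli, Leonetti, and Ruocco, 2017), but the resulting fixed points are of little use (Rocchi, Saad, and Tantari, 2017). For the projection rule, the memories and their negatives are the only ground states for up to $n-1$ memories (Xie, 2026). Exponential capacities are known for specially structured memories (Hillar and Tran, 2014), but these carry little information.

A wide gap has nevertheless remained. Abu-Mostafa and St. Jacques (1985) noted that it takes of the order of $n^3$ bits to specify a linear network, although its memories account for only $O(n^2)$ bits. In degree $d$ there are $2^{(1+o(1))n^2N}$ distinct networks (Baldi and Vershynin, 2019), so counting leaves room for $nN$ memories. We constrain the extraneous states directly, leave the weights free, and find that the truth is one half of the counting bound.

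*Fix $d\ge2$ and $0<\lambda<1$. With probability tending to one, the following hold for $m$ random memories.*

- *If $m\le(1-\lambda)\,n^{d+1}/(2\,d!)$, some network of degree $d$ has the memories as its only stable states.*
- *If $m\ge(1+\lambda)\,n^{d+1}/(2\,d!)$, every network of degree $d$ in which the memories are stable has at least $2^nn^{-K}$ stable states. Moreover, of the order of $n^{d+1}$ memories have another stable state within Hamming distance $K$. Here $K$ depends only on $d$ and $\lambda$.*

Thus the fixed points of a fully interconnected network can carry $n/2$ bits per weight. The threshold is the same whether we forbid extraneous states altogether or tolerate, say, $2^{0.99n}$ of them.

Section 2 contains the definitions. Section 3 gives the storage algorithm, and Section 4 proves the matching algorithm independent bound.

*Notation.* We write $\mathbb B=\{-1,1\}$ and $[n]=\{1,\dots,n\}$, and $\mu$ is the uniform probability measure on $\mathbb B^n$. The restriction of a state $\mathbf u$ to a set $Y$ of coordinates is $\mathbf u|_Y$. Logarithms are to base 2. An event holds *with high probability* if its probability tends to one as $n\to\infty$, and $n$ is always taken sufficiently large.

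## 2. FULLY INTERCONNECTED NETWORKS

### 2.1. *Polynomial Threshold Units*

Let $V$ be the space of real polynomials of degree at most $d$, regarded as functions on $\mathbb B^n$. The multilinear monomials form a basis, so

$$N=\dim V=\sum_{j=0}^d\binom nj\ \ge\ n+1 .$$

**DEFINITION 2.1.** A *network of degree $d$* is an $n$-tuple $(h_1,\dots,h_n)$ of elements of $V$. When neuron $i$ is updated at a state $\mathbf u$, it keeps its value if $u_ih_i(\mathbf u)>0$ and reverses it otherwise. In the first case the neuron is *stable at* $\mathbf u$. A state is *stable* if every neuron is stable at it.

The stable states are the fixed points of both synchronous and asynchronous operation. Operating with a margin $\mathcal B$ amounts to replacing $h_i$ by $h_i-\mathcal Bu_i$, so margins need no separate treatment. This is the fully interconnected model of Venkatesh and Baldi with one additional input clamped at $+1$, which supplies thresholds and lower-order terms. We return to the unclamped model in Section 5.

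### 2.2. *Capacity*

The *memories* $\mathbf u^1,\dots,\mathbf u^m$ are independent and uniformly distributed on $\mathbb B^n$. To exclude the degenerate regime in which they fill the cube, we assume throughout that $m\le2^{n/3}$. A stable state which is not a memory is *extraneous*.

**DEFINITION 2.2.** A network stores the memories *exactly* if they are all stable and there is no extraneous state. A sequence $C_n$ is the *maximal exact capacity* if, for every $0<\lambda<1$, the probability that such a network exists tends to one when $m\le(1-\lambda)C_n$, and tends to zero when $m\ge(1+\lambda)C_n$.

## 3. THE SENTINEL ALGORITHM

We divide the cube into regions, each holding slightly fewer than $N$ memories, and pass a hypersurface $f=0$ through the memories of each region. Within the region, one neuron is to be unstable when $f>0$ and another when $f<0$. Isolating points between two parallel hyperplanes is a device of Baum (1988) for feedforward networks. The new difficulty is that our neurons are themselves bits of the state, and each can object only when it has one particular value. The regions must therefore be arranged so that their two neurons have that value throughout.

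### 3.1. *Interpolation*

We use two known facts.

**(A)** If $S\subseteq\mathbb B^t$ has at least $2^s$ points, $s$ an integer, then the restrictions to $S$ of the polynomials of degree at most $d$ form a space of dimension at least $\sum_{j\le d}\binom sj$ (Keevash and Sudakov, 2005; Ben-Eliezer, Hod, and Lovett, 2012). The statement over $\mathbb F_2$ implies the real one, as the rank of an integer matrix cannot increase on reduction modulo 2.

**(B)** A linear form in independent uniform signs with $t$ nonzero coefficients takes any given value with probability at most $t^{-1/2}$ (Erdős, 1945).

The next lemma is a version of results of Odlyzko (1988) for $d=1$ and of Baldi and Vershynin (2019) for general $d$. We include a short proof of the form we need.

**LEMMA 3.1.** *Fix $d\ge1$ and $0<\kappa<1$. Let $D\subseteq\mathbb B^n$ be a set whose indicator depends on at most $\sqrt n$ coordinates, and suppose $m\mu(D)\le(1-\kappa)N$. With probability at least $1-2^{-cn}$, where $c=c(d,\kappa)>0$, there is $f_D\in V$ whose zeros in $\mathbb B^n$ are exactly the memories lying in $D$.*

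*Proof.* By Chernoff's bound, outside an event of exponentially small probability, the number $\ell$ of memories in $D$ is at most $(1-\kappa/2)N$. Given $\ell$, these memories $\mathbf x^1,\dots,\mathbf x^\ell$ are independent and uniform on $D$.

Choose $0<\gamma<1/3$ with $(1-3\gamma)^d>1-\kappa/2$. Take disjoint sets $I,J$ of coordinates on which $D$ does not depend, with $|I|=\lfloor(1-2\gamma)n\rfloor$ and $|J|=\lfloor\gamma n\rfloor$. Let $\phi(\mathbf x)$ be the vector of all monomials of degree at most $d$, and let $\phi_I(\mathbf x)$ be the vector of those involving only $I$. Fix an integer $t_0$ with $(2/\sqrt{t_0})^\gamma\le1/4$. Each of the following statements fails with exponentially small probability.

(i) *The vectors $\phi_I(\mathbf x^j)$ are linearly independent.* Put $s=\lfloor(1-3\gamma)n\rfloor$. Since $\sum_{j\le d}\binom sj>\ell$, fact (A) shows that a space of dimension less than $\ell$ contains $\phi_I(\mathbf y)$ for fewer than $2^s$ points $\mathbf y\in\mathbb B^I$. Exposing the vectors in turn bounds the failure probability by $\ell\,2^{s-|I|}$.

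(ii) *Whenever $\phi(\mathbf y)=\sum_ja_j\phi(\mathbf x^j)$ with $\mathbf y\in\mathbb B^n$, at most $t_0$ of the $a_j$ are nonzero.* Condition on the coordinates in $I$, and assume (i). Then $\mathbf y|_I$ determines the vector $(a_j)$, leaving at most $2^n$ candidates. A candidate must satisfy $\sum_ja_jx^j_i=\pm1$ for every $i\in J$. If it has more than $t_0$ nonzero entries, then by (B) this has probability at most $(2/\sqrt{t_0})^{|J|}=O(4^{-n})$.

(iii) *For every set $S$ of at most $t_0$ indices and every $j\in S$, there is $i\in I$ with $x^j_i=-1$ and $x^l_i=1$ for all other $l\in S$.* The failure probability is at most $t_0(\ell+1)^{t_0}(1-2^{-t_0})^{|I|}$.

Assume all three, and let $\phi(\mathbf y)=\sum_ja_j\phi(\mathbf x^j)$. The constant monomial gives $\sum_ja_j=1$. For $j$ in the support of $(a_j)$, the coordinate $i$ provided by (iii) gives $y_i=1-2a_j$, whence $a_j=1$. The support is therefore a single index $j$, and $\mathbf y=\mathbf x^j$.

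It follows that evaluation at any other vertex is a nonzero functional on the space of polynomials vanishing at $\mathbf x^1,\dots,\mathbf x^\ell$. Choose $f_D$ in that space, outside the kernels of these finitely many functionals. ∎

**DEFINITION 3.2.** A *gate* for $D\subseteq\mathbb B^n$ is a polynomial $Q_D$ which vanishes on $D$ and is at least 1 on the rest of the cube.

A subcube has an affine gate, namely the Hamming distance to it. The sum of two gates is a gate for the intersection.

Suppose that $D$ has a gate in $V$ and that $f_D$ is as in Lemma 3.1, scaled so that its nonzero values have modulus at least 2. For $\sigma=\pm1$, we make neuron $i$ a *sentinel of sign $\sigma$* for $D$ by setting

$$h_i=\sigma f_D-1-LQ_D+L'(1+u_i).\tag{1}$$

Here $L>\max|f_D|$, and $L'$ is so large that $h_i>0$ whenever $u_i=1$. Then neuron $i$ is unstable at $\mathbf u$ if and only if

$$u_i=-1,\qquad \mathbf u\in D,\qquad\text{and}\qquad\sigma f_D(\mathbf u)>0.\tag{2}$$

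To *guard* $D$ with two disjoint blocks of neurons is to make the neurons of one block sentinels of sign $+1$, and those of the other sentinels of sign $-1$. A block is *saturated* at $\mathbf u$ if all its neurons equal $+1$. From (2) we obtain at once:

**LEMMA 3.3.** *Every sentinel is stable at every memory. If $D$ is guarded, then at every extraneous state in $D$ one of the two guarding blocks is saturated.*

Any neuron which is assigned no task is given $h_i=u_i$, and is always stable.

### 3.2. *The Linear Case*

Large blocks already make extraneous states rare.

**PROPOSITION 3.4.** *Let $d=1$, let $1\le r\le n/4$ be an integer, and let $m\le n^2/(16r)$. With high probability there is a network in which all memories are stable and at most $2^{n+1-r}$ states are extraneous.*

*Proof.* Choose $b$ with $n/(8r)<2^b\le n/(4r)$, and divide the cube into $2^b$ subcubes according to the first $b$ neurons. Each subcube $D$ has $m\mu(D)\le n/2$, so with high probability all the polynomials $f_D$ exist. Guard each subcube with two blocks of $r$ neurons, all blocks being disjoint from each other and from the first $b$ neurons. This uses at most $b+n/2$ neurons. In each subcube, the fraction of states at which one of its two blocks is saturated is at most $2^{1-r}$. Apply Lemma 3.3. ∎

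Taking $r=\lceil\log^2n\rceil$ gives $n^{2-o(1)}$ memories, with a fraction of stable states smaller than every power of $1/n$.

### 3.3. *Higher-Order Interactions*

Call a set a *cell* if it has a gate of degree at most 2. We obtain a rich supply of cells from the Hamming code partition of the cube, which Lupanov (1958) used in circuit synthesis. A *sphere* in $\mathbb B^k$ is the set of the $k$ neighbors $\mathbf c^1,\dots,\mathbf c^k$ of a center $\mathbf c$, where $\mathbf c^s$ differs from $\mathbf c$ in coordinate $s$. We call $s$ the *position* of $\mathbf c^s$.

**LEMMA 3.5.** *(a) If $k$ is a power of 2, then $\mathbb B^k$ can be partitioned into spheres.*

*(b) Let $Y$ be a set of $k$ coordinates, let $\{\mathbf c^s\}$ be a sphere in $\mathbb B^Y$, and for each $s$ let $D_s\subseteq\mathbb B^n$ be a subcube or the empty set. Then $\bigcup_s\{\mathbf u\in D_s:\mathbf u|_Y=\mathbf c^s\}$ is a cell.*

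*Proof.* (a) Index the coordinates by the elements of $\mathbb F_2^{\log k}$. Let the syndrome of $\mathbf x$ be the sum of the indices at which $\mathbf x$ equals $-1$, and take as centers the points of syndrome zero. Every $\mathbf x$ is adjacent to exactly one center, obtained by reversing the coordinate indexed by its syndrome.

(b) For $s\in Y$ put $\chi_s=(1-c_su_s)/2\in\{0,1\}$. Let $\Delta_s$ be the Hamming distance to $D_s$, or the constant 1 if $D_s$ is empty. Then

$$\Big(\sum_s\chi_s-1\Big)^2+\sum_s\chi_s\Delta_s$$

is a gate of degree at most 2. ∎

**THEOREM 3.6.** *Fix $d\ge2$ and $0<\lambda<1$. If $m\le(1-\lambda)nN/2$, then with high probability some network of degree $d$ stores the memories exactly.*

*Proof.* Put $\theta=(2+\lambda)/n$, so that $m\theta\le(1-\lambda/2)N$. We lay out, independently of the memories, a family of cells of measure at most $\theta$, together with disjoint blocks to guard them.

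Let $k$ be the power of 2 with $\frac18\log n<k\le\frac14\log n$. Define integers $b,w,T$ by

$$n\sqrt k\le2^b<2n\sqrt k,\qquad w=\lfloor4\theta2^b\rfloor,\qquad T=\lfloor\tfrac18\log k\rfloor .$$

Then $w$ is of order $\sqrt k$, and

$$w\sim4\theta2^b,\qquad w4^T=o(k),\qquad(3/4)^T=O(k^{-1/20}).\tag{3}$$

Reserve $b$ *address neurons*, and among them two disjoint sets $Y,Y'$ of size $k$. Partition both $\mathbb B^Y$ and $\mathbb B^{Y'}$ into spheres. A *row* is a set of states specified by a sphere in $\mathbb B^Y$ and by values for all the address neurons outside $Y$. There are $2^b/k$ rows. The address of a state is determined by its row and by the position of $\mathbf u|_Y$.

For $0\le t<T$, divide the $k$ positions into $\lceil k/(w4^t)\rceil$ *groups of level $t$*, each of size at most $w4^t$. By (3), the number of groups is $(1+o(1))k/(w4^t)$, uniformly in $t$. Let $\Omega=\mathbb B^2\setminus\{(-1,-1)\}$, a set of three elements.

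*First stage.* Allot a new ordered pair of neurons to each quadruple consisting of a row, a level $t<T$, a group of level $t$, and a word in $\Omega^t$. The number of neurons used is at most

$$2\cdot\frac{2^b}k\sum_{t<T}(1+o(1))\frac{3^tk}{w4^t}\ \le\ (1+o(1))\frac{8\cdot2^b}{w}\ =\ (1+o(1))\frac{2n}{2+\lambda}.\tag{4}$$

Each state $\mathbf u$ now *consults* a sequence of pairs, beginning at level 0 with the empty word. At level $t$ it consults the pair allotted to its row, the level $t$, the group of that level containing its position, and the current word. If the value of $\mathbf u$ on this pair is $(-1,-1)$, it *stops* at the pair. Otherwise that value is appended to the word and the level increases by one. The process ends without stopping if the word reaches length $T$.

Let $p$ be a pair of level $t$, and let $D_p$ be the set of states which stop at $p$. Fix a position in the group of $p$. This position, with the row and word of $p$, determines the address, the $t+1$ pairs consulted, and their values. The part of $D_p$ at that position is thus a subcube of measure $2^{-b}4^{-t-1}$. By Lemma 3.5(b), $D_p$ is a cell, and

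$$\mu(D_p)\le w4^t\cdot2^{-b}4^{-t-1}\le\theta .$$

Guard $D_p$ with the two neurons of $p$, as blocks of size one. Both equal $-1$ throughout $D_p$, so neither block is saturated anywhere in $D_p$.

*Second stage.* Classify the states which never stop by their row, their group of level $T-1$, and their final word in $\Omega^T$. As above, each class $E$ is a cell, with $\mu(E)\le w4^{T-1}\cdot2^{-b}4^{-T}\le\theta$. The number of these cells is

$$(1+o(1))\,\frac{2^b}{k}\cdot\frac{3^Tk}{w4^{T-1}}=O(nk^{-1/20}).$$

Guard each of them with two new blocks of $2\log k$ neurons. This takes $o(n)$ neurons.

*Third stage.* A second-stage block is labeled by a row, a group, a word, and a sign. Its row specifies, among other things, a point of $\mathbb B^{Y'}$. Place two blocks in the same *family* if their labels differ only in this point, and the two points lie in the same sphere of $\mathbb B^{Y'}$. Each family has $k$ blocks, so there are $O(nk^{-21/20})$ families.

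For each family, let $F$ be the set of states $\mathbf u$ such that some block of the family is saturated at $\mathbf u$ and has $\mathbf u$ in its row. Then $F$ is the intersection of two sets. The first requires $\mathbf u|_Y$ to lie in the sphere common to the family. The second is of the form in Lemma 3.5(b) over $Y'$, with subcubes that fix the address neurons outside $Y\cup Y'$ and saturate the appropriate block. Both are cells, so $F$ is a cell. Also

$$\mu(F)=k\cdot k2^{-b}\cdot2^{-2\log k}=2^{-b}\le\theta .$$

Guard $F$ with two new blocks of $r=\lceil(d+3)\log n\rceil$ neurons. For each such block $B$, make one further neuron $i$ a *veto neuron* by setting

$$h_i=u_i\Big(\sum_{j\in B}(1-u_j)-1\Big).$$

It is unstable exactly when $B$ is saturated. Since $r=O(k)$, this stage also takes $o(n)$ neurons. In view of (4), the whole layout fits into $n$ neurons.

*Verification.* There are at most $n$ cells. Each depends on $O(\log^2n)$ coordinates and has measure at most $\theta$. By Lemma 3.1, with high probability all their polynomials exist, so the network is defined. The probability that some memory saturates a third-stage block is at most $mn2^{-r}=O(1/n)$. Outside this event, Lemma 3.3 shows that every memory is stable.

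Suppose $\mathbf u$ is extraneous. By Lemma 3.3 it lies in no $D_p$, so it lies in a second-stage cell $E$. By the same lemma it saturates a block guarding $E$, and hence lies in a third-stage cell $F$. A third application shows that it saturates a block guarding $F$. The veto neuron of that block is then unstable at $\mathbf u$, a contradiction. ∎

*Remark.* The construction is a randomized polynomial time algorithm. For each cell, compute an integer basis for the polynomials vanishing at its memories. Take a combination with independent coefficients uniform on $[4^n]$. On the event of Lemma 3.1, this vanishes at any given other vertex with probability at most $4^{-n}$. All the choices therefore succeed with probability at least $1-n2^{-n}$.

## 4. MAXIMAL CAPACITY

The algorithm spends two neurons on each polynomial, and one might hope to avoid this duplication. We now show that it cannot be avoided. Roughly speaking, a neuron can have only about $N$ memories very near its decision boundary, while nearly every memory that is well separated from extraneous states must be very near two boundaries.

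For a fixed neuron $i$, let $U=\{u_ih:h\in V\}$. This space contains the constants, and has a basis of $N$ monomials, each with values $\pm1$. The set on which neuron $i$ is stable has the form $\{f>0\}$ with $f\in U$.

**DEFINITION 4.1.** A *bracket* for $f$ is a pair $(A,G)$ of subsets of $\mathbb B^n$ with $A\subseteq\{f>0\}\subseteq A\cup G$. We call $G$ its *gap*.

The following is a form of the container lemma for halfspaces of Braverman, Kol, Moran, and Saxena (2019), which gives a family of size $(N/\delta)^{O(N)}$. We need the exponent of $1/\delta$ to be exactly $N$, and so supply a proof. It follows their method, which combines a net with a triangulation in the manner of Clarkson (1988).

**LEMMA 4.2.** *For $0<\delta<1$ there is a family of at most $(N^4/\delta)^N$ pairs $(A,G)$, all with $\mu(G)\le\delta$, which contains a bracket for every $f\in U$.*

*Proof.* For $\mathbf g=(g_1,\dots,g_N)\in U^N$, let $G(\mathbf g)$ be the set of vertices at which some $g_j$ is positive and another is negative. Let $A(\mathbf g)$ be the set of vertices at which some $g_j$ is positive and none is negative.

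An arrangement of $M$ hyperplanes in $\mathbb R^N$ has at most $\sum_{j\le N}2^j\binom Mj\le(2M+1)^N$ faces. Hence $U$ realizes at most $2^{(n+2)N}$ patterns of signs $-,0,+$ on the cube, and there are at most $2^{(n+2)N^2}$ sets $G(\mathbf g)$. With positive probability, a random sample of $\lceil(n+2)N^2/\delta\rceil$ vertices meets all those of measure greater than $\delta$. Take such a sample, and add at most $N$ vertices so that no nonzero element of $U$ vanishes on the resulting set $Z$. Then $|Z|\le2N^3/\delta$. For each sign pattern on $Z$ realized by a nonzero element of $U$, fix one such element as its *representative*.

Let $f\in U$. By subtracting a small positive constant we can make $f$ nowhere zero without changing $\{f>0\}$. After a further small perturbation, we may assume that $f$ is not in the span of fewer than $N$ representatives.

Put $f_1=f$. As long as $f_j\ne0$, let $g_j$ be the representative of its sign pattern. Let $t_j>0$ be the least value of $f_j/g_j$ over the points of $Z$ where $f_j\neq0$, let $\mathbf z_j$ be a point attaining it, and put

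$$f_{j+1}=f_j-t_jg_j .$$

At every point of $Z$, the function $f_{j+1}$ either vanishes or has the sign of $f_j$, and it vanishes at $\mathbf z_j$. Consequently

$$g_j(\mathbf z_j)\ne0,\qquad g_l(\mathbf z_j)=0\quad(l>j).\tag{5}$$

The $g_j$ are therefore linearly independent, and the process ends after at most $N$ steps with $f=\sum_jt_jg_j$. By our assumption on $f$ there are exactly $N$ steps. As all $t_j$ are positive, $(A(\mathbf g),G(\mathbf g))$ is a bracket for $f$. No two of the $g_j$ have opposite signs at a point of $Z$. Thus $G(\mathbf g)$ misses $Z$, and has measure at most $\delta$.

It remains to count the tuples $\mathbf g$ which arise. We claim that $\mathbf g$ is determined by the points $\mathbf z_j$ and the signs of the numbers $g_j(\mathbf z_j)$. Suppose $g_{j+1},\dots,g_N$ have been recovered. Take any $p\in U$ which vanishes at $\mathbf z_1,\dots,\mathbf z_{j-1}$ and has the sign of $g_j$ at $\mathbf z_j$. By (5), $p$ is a positive multiple of $g_j$ plus a combination of $g_{j+1},\dots,g_N$. At a point of $Z$ where these later functions all vanish, $g_j$ has the sign of $p$. At a point of $Z$ where one of them is nonzero, $g_j$ has the sign of that one. This determines the sign pattern of $g_j$, and hence $g_j$ itself, proving the claim.

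There are accordingly at most $(2|Z|)^N\le(N^4/\delta)^N$ tuples. ∎

The next lemma says that a single threshold element cannot cut out a very small part of a given set while retaining many random points. It uses coordinate sums of the kind introduced by Chow (1961). Its strength lies in the fact that the factor with exponent $N$ does not involve $\eta$.

**LEMMA 4.3.** *Let $R\subseteq\mathbb B^n$ and $\eta>0$. Let $\mathbf x^1,\dots,\mathbf x^\ell$ be independent, with $\mathbf x^j$ uniform on a nonempty set $P_j\subseteq\mathbb B^n$. Call $f\in U$ thin if*

$$|P_j\cap R\cap\{f>0\}|\le\eta|P_j|\qquad\text{for all }j .$$

*The probability that there is a thin $f$ with all the $\mathbf x^j$ in $R\cap\{f>0\}$ is at most $(\ell+1)^N\,\ell!\,\eta^\ell$.*

*Proof.* Let $\psi(\mathbf x)\in\mathbb B^N$ list the values of the basis monomials of $U$, so that $f(\mathbf x)=\langle f,\psi(\mathbf x)\rangle$. For every integer vector $\mathbf v$ having positive inner product with some thin function, fix one such thin function $f_{\mathbf v}$.

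We encode a tuple $(\mathbf x^1,\dots,\mathbf x^\ell)$ for which the event occurs, with witness $f$. First record $\mathbf v=\sum_j\psi(\mathbf x^j)$, which has at most $(\ell+1)^N$ possible values. Since $\langle f,\mathbf v\rangle>0$, the function $f_{\mathbf v}$ is defined, and

$$\sum_jf_{\mathbf v}(\mathbf x^j)=\langle f_{\mathbf v},\mathbf v\rangle>0 .$$

Hence for some $j$ the point $\mathbf x^j$ lies in $P_j\cap R\cap\{f_{\mathbf v}>0\}$. This set is determined by $\mathbf v$ and $j$, and has at most $\eta|P_j|$ elements. Record $j$ and the rank of $\mathbf x^j$ in the set.

The decoder now knows $\mathbf x^j$, and so also knows $\mathbf v-\psi(\mathbf x^j)$, the sum over the remaining points. The original $f$ is still positive at all of these. The step can therefore be repeated until no point remains, without recording any further sum. The number of tuples is thus at most $(\ell+1)^N\,\ell!\,\prod_j(\eta|P_j|)$. Divide by $\prod_j|P_j|$. ∎

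**THEOREM 4.4.** *For each $0<\lambda<1$ there is $K_0=K_0(\lambda)$ with the following property. Let $d\ge1$, possibly depending on $n$, and let $m\ge(1+\lambda)nN/2$. Let a partition of $\mathbb B^n$ be fixed independently of the memories. With high probability, for every network of degree $d$ in which all memories are stable, at least $\lambda nN/5$ memories lie in parts where the fraction of stable states exceeds $N^{-K_0}$.*

*Proof.* By discarding memories we may take $m=\lceil(1+\lambda)nN/2\rceil$, so that $m\le nN<N^2$. Put

$$\varepsilon=\lambda/5,\qquad a=10/\varepsilon,\qquad K_0=(a+10)/\varepsilon,\qquad\delta=N^{-a},\qquad\eta=N^{-K_0}.$$

For each neuron fix the family of Lemma 4.2, which has at most $N^{(a+4)N}$ members. We exclude two events.

The first is that some gap in one of these families contains at least $(1+\varepsilon)N$ memories. Its probability is at most

$$nN^{(a+4)N}(m\delta)^{(1+\varepsilon)N}\le nN^{(6+2\varepsilon-a\varepsilon)N}\le nN^{-2N}.\tag{6}$$

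For the second, let $P_\alpha$ denote the part containing $\mathbf u^\alpha$, and put $\ell=\lceil\varepsilon nN\rceil$. Given one pair $(A_i,G_i)$ from the family of each neuron, write

$$R_i=\bigcap_{j\ne i}A_j .$$

The second event is that there exist such pairs, disjoint sets $S_1,\dots,S_n\subseteq[m]$ of total size $\ell$, and functions $f_i\in u_iV$, such that

$$\mathbf u^\alpha\in R_i\cap\{f_i>0\}\quad\text{and}\quad|P_\alpha\cap R_i\cap\{f_i>0\}|\le\eta|P_\alpha|\qquad(i\in[n],\ \alpha\in S_i).\tag{7}$$

There are at most $N^{(a+4)nN}$ choices of the pairs, and at most $(n+1)^m\le N^{nN}$ choices of the sets $S_i$. Fix these choices and condition on the parts $P_\alpha$. The memories are then independent and uniform on their parts, and different values of $i$ concern disjoint sets of memories. By Lemma 4.3, suitable functions $f_i$ exist with probability at most

$$\prod_{i=1}^n(|S_i|+1)^N\,|S_i|!\;\eta^{|S_i|}\le N^{2nN}\cdot N^{2nN}\cdot\eta^{\varepsilon nN}.$$

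The second event therefore has probability at most

$$N^{(a+9)nN}\eta^{\varepsilon nN}=N^{-nN}.\tag{8}$$

Suppose that neither event occurs, and consider any network in which the memories are stable. For each $i$ choose from the family a bracket $(A_i,G_i)$ for $f_i=u_ih_i$. Each gap contains fewer than $(1+\varepsilon)N$ memories, so at most $(1+\varepsilon)nN/2$ memories lie in two or more gaps. At least

$$\frac{(1+\lambda)nN}2-\frac{(1+\varepsilon)nN}2=2\varepsilon nN$$

memories thus lie in at most one gap. Assign each of these to the neuron whose gap contains it, or to neuron 1 if there is none.

A memory assigned to $i$ is stable and lies outside $G_j$ for every $j\ne i$. It therefore belongs to $R_i\cap\{f_i>0\}$. Moreover, *every* state of $R_i\cap\{f_i>0\}$ is stable, because $A_j\subseteq\{f_j>0\}$ for all $j$. If $\ell$ of the assigned memories lay in parts where the fraction of stable states is at most $\eta$, then (7) would hold for them, and the second event would occur. Hence at least $\varepsilon nN$ of the assigned memories lie in parts where the fraction exceeds $\eta$. ∎

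**COROLLARY 4.5.** *Fix $d\ge1$ and $0<\lambda<1$. There is $K=K(d,\lambda)$ such that, if $m\ge(1+\lambda)nN/2$, then with high probability every network of degree $d$ in which all memories are stable satisfies both of the following:*

*(a) it has at least $2^nn^{-K}$ stable states;*

*(b) at least $\lambda nN/5$ memories lie within Hamming distance $K$ of an extraneous state.*

*Proof.* Put $\rho=\lceil dK_0\rceil+1$ and $K=2\rho$. For (a), apply Theorem 4.4 to the partition with a single part.

For (b), let $k$ be the largest power of 2 not exceeding $n/\rho$, and choose $\rho$ disjoint sets of $k$ coordinates. Partition the cube on each set into spheres. Specify a part of $\mathbb B^n$ by one sphere for each set and by the values of all remaining coordinates. A part has diameter at most $K$ and contains $k^\rho$ states, and $k^\rho N^{-K_0}\to\infty$. Each memory provided by Theorem 4.4 therefore has another stable state within distance $K$.

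Finally, the probability that two memories are within distance $K$ of each other is at most $m^2(n+1)^K2^{-n}=o(1)$. With high probability, then, these nearby stable states are extraneous. ∎

*Remark.* An extraneous state never moves. By (b), no network holding $(1+\lambda)nN/2$ random memories corrects every pattern of at most $K$ errors, whatever its weights, its order of updates, or its running time.

Since $nN\sim n^{d+1}/d!$, Theorem 3.6 and Corollary 4.5 together give our main result.

**THEOREM 4.6.** *For every fixed $d\ge2$, the maximal exact capacity of fully interconnected networks of degree $d$ is*

$$C_n=\frac{n^{d+1}}{2\,d!}.$$

## 5. CONCLUDING OBSERVATIONS

1. Suppose that no input is clamped, so that the $h_i$ are homogeneous forms of degree $d$, as in Venkatesh and Baldi (1991). For odd $d$ the negative of a stable state is stable, and we do not count negated memories as extraneous. Theorem 4.6 then holds for every odd $d\ge3$. The upper bound applies as it stands. For the lower bound, put $v_i=u_iu_n$ for $i<n$, and let $(h_i')$ store the transformed memories exactly on $n-1$ neurons. Set $h_i(\mathbf u)=u_nh_i'(\mathbf v)$ and $h_n=u_n$. Every monomial now has odd degree at most $d$, and can be padded with squares to degree $d$. Since $u_ih_i(\mathbf u)=v_ih_i'(\mathbf v)$, the stable states are exactly the $\pm\mathbf u^\alpha$. For even $d$ the clamped input is needed. An even form takes the same value at $\pm\mathbf u^\alpha$, so the required outputs are independent of what the neuron sees, and Cover's bound applies.

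2. Self-interaction is needed at every neuron. If even one $h_i$ does not involve $u_i$, Cover's argument applied to that neuron limits the network to $(2+o(1))N$ memories. The diagonal terms in (1) are large, so large diagonal terms do not by themselves entail extraneous states.

3. High precision is unavoidable. A given network stores the memories exactly with probability at most $(m2^{-n})^m$, and there are at most $2^{\beta nN}$ networks with $\beta$-bit weights. Exact storage of $m\le nN$ memories with high probability hence requires $\beta\ge(1-o(1))m/N-o(1)$, which is about $n/2$ at capacity.

4. Like the classical maximal capacity, Theorem 4.6 concerns fixed points. One synchronous update of our networks decides without error whether any given state is a memory. We make no claim that the memories attract nearby states. For networks required to correct a growing number of arbitrary errors, Corollary 4.5 supplies only the upper bound.

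5. The linear case is not fully settled. If the fraction of stable states is required to be superpolynomially small, Proposition 3.4 and Corollary 4.5 place the capacity between $n^{2-o(1)}$ and $(1+o(1))n^2/2$. Our removal of the last extraneous states uses quadratic gates and quadratic veto neurons, and we do not know the order of the maximal exact capacity for $d=1$.

## REFERENCES

ABBE, E., SHPILKA, A., AND WIGDERSON, A. (2015), Reed–Muller codes for random erasures and errors, *IEEE Trans. Inform. Theory* **61**, 5229–5252.

ABU-MOSTAFA, Y. S., AND ST. JACQUES, J. (1985), Information capacity of the Hopfield model, *IEEE Trans. Inform. Theory* **31**, 461–464.

BALDI, P., AND VERSHYNIN, R. (2019), Polynomial threshold functions, hyperplane arrangements, and random tensors, *SIAM J. Math. Data Sci.* **1**, 699–729.

BAUM, E. B. (1988), On the capabilities of multilayer perceptrons, *J. Complexity* **4**, 193–215.

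BEN-ELIEZER, I., HOD, R., AND LOVETT, S. (2012), Random low-degree polynomials are hard to approximate, *Comput. Complexity* **21**, 63–81.

BRAVERMAN, M., KOL, G., MORAN, S., AND SAXENA, R. R. (2019), Convex set disjointness, distributed learning of halfspaces, and LP feasibility, arXiv:1909.03547.

CHOW, C. K. (1961), On the characterization of threshold functions, *in* "Proceedings, Symposium on Switching Circuit Theory and Logical Design," pp. 34–38.

CLARKSON, K. L. (1988), A randomized algorithm for closest-point queries, *SIAM J. Comput.* **17**, 830–847.

COVER, T. M. (1965), Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Trans. Electron. Comput.* **14**, 326–334.

ERDŐS, P. (1945), On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* **51**, 898–902.

FOLLI, V., LEONETTI, M., AND RUOCCO, G. (2017), On the maximum storage capacity of the Hopfield model, *Front. Comput. Neurosci.* **10**, 144.

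GARDNER, E. (1988), The space of interactions in neural network models, *J. Phys. A* **21**, 257–270.

HILLAR, C., AND TRAN, N. M. (2014), Robust exponential memory in Hopfield networks, arXiv:1411.4625.

HOPFIELD, J. J. (1982), Neural networks and physical systems with emergent collective computational abilities, *Proc. Natl. Acad. Sci. USA* **79**, 2554–2558.

KEEVASH, P., AND SUDAKOV, B. (2005), Set systems with restricted cross-intersections and the minimum rank of inclusion matrices, *SIAM J. Discrete Math.* **18**, 713–727.

LUH, K. (2026), Linear independence of random Boolean tensor powers at the dimension threshold, arXiv:2609.23858.

LUPANOV, O. B. (1958), On the synthesis of contact networks, *Dokl. Akad. Nauk SSSR* **119**, 23–26.

ODLYZKO, A. M. (1988), On subspaces spanned by random selections of ±1 vectors, *J. Combin. Theory Ser. A* **47**, 124–133.

ROCCHI, J., SAAD, D., AND TANTARI, D. (2017), High storage capacity in the Hopfield model with auto-interactions: Stability analysis, *J. Phys. A* **50**, 465001.

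VENKATESH, S. S., AND BALDI, P. (1991), Programmed interactions in higher-order neural networks: Maximal capacity, *J. Complexity* **7**, 316–337.

XIE, X. (2026), Boolean threshold functions, neuron capacity, and memory retrieval, arXiv:2609.29756.
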